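# ON FALSE SOLUTIONS OF THE METHOD OF LEAST SQUARES FOR QUASILINEAR ELLIPTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet problem for $-\operatorname{div}\nabla W(\nabla u)=f$, with $W\in C^2$ and $0<mI\le D^2W\le MI$, is written as a first-order system, and its $L_2$ residual is minimized over finite-dimensional subspaces. We ask whether all stationary points approach the solution. If $M/m<3+2\sqrt2$, they are all quasi-optimal once the subspaces are rich enough. At equality, bounded sequences of them converge weakly to the solution. For every larger ratio there is a smooth planar problem with $f=0$ for which lowest-order finite elements on certain periodic meshes have exponentially many strict local minimizers. Every Lipschitz function vanishing on the boundary is a uniform limit of these. The same happens for one isotropic $W$. For lowest-order elements on fine quasi-uniform planar meshes, under regularity assumptions, we also prove that the global minimizer is unique for every ratio, and is the only stationary point below the threshold.

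**1.** In a bounded Lipschitz domain $\Omega\subset\mathbb R^d$ consider the problem

$$-\operatorname{div}a(\nabla u)=f,\qquad u|_{\partial\Omega}=0. \tag{1.1}$$

Here $f\in L_2(\Omega)$, $a\in C^1(\mathbb R^d;\mathbb R^d)$, and, in the operator norm,

$$|Da(\xi)-I|\le q<1,\qquad \xi\in\mathbb R^d. \tag{A}$$

Every strongly monotone Lipschitz map of class $C^1$ satisfies (A) after multiplication by a constant. If $a=\nabla W$ and $mI\le D^2W\le MI$, one can take $q=(M-m)/(M+m)$. The value $q=1/\sqrt2$ then corresponds to $M/m=3+2\sqrt2$.

Fix a weight $\ell>0$. On pairs $z=(v,\tau)\in X=H^1_0(\Omega)\times H(\operatorname{div},\Omega)$ put

$$r(z)=a(\nabla v)-\tau,\qquad J(z)=\|r(z)\|^2+\ell^2\|\operatorname{div}\tau+f\|^2. \tag{1.2}$$

Unmarked norms and scalar products are those of $L_2(\Omega)$. This is the usual least-squares functional of the first-order system ⁽²⁾. It vanishes at $z_*=(u,a(\nabla u))$. With $\|z\|_X^2=\|\nabla v\|^2+\|\tau\|^2+\ell^2\|\operatorname{div}\tau\|^2$ we have the standard estimate

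$$c_0\|z-z'\|_X^2\le\|r(z)-r(z')\|^2+\ell^2\|\operatorname{div}(\tau-\tau')\|^2\le5\|z-z'\|_X^2. \tag{1.3}$$

The lower bound follows from Friedrichs' inequality and

$$(1-q)\|\nabla(v-v')\|^2\le(r(z)-r(z'),\nabla(v-v'))-(\operatorname{div}(\tau-\tau'),v-v').$$

The constant $c_0>0$ depends only on $\Omega$, $\ell$ and an upper bound for $q$. The estimate also holds when $a(\xi)$ is replaced by $A(x)\xi$ with $|A(x)-I|\le q$.

Let $X_n=V_n\times\Sigma_n$ be finite-dimensional subspaces with $\operatorname{dist}(z,X_n)\to0$ for every $z\in X$ (condition (B)). The system of the method of least squares, which expresses stationarity of $J$ on $X_n$, is

$$(r(z),Da(\nabla v)\nabla\varphi)=0,\qquad (r(z),\rho)=\ell^2(\operatorname{div}\tau+f,\operatorname{div}\rho),\qquad(\varphi,\rho)\in X_n. \tag{1.4}$$

For strongly monotone operators, Langenbach ⁽¹⁾ proved that a system of this kind is solvable and that sequences with residual tending to zero converge. His examples were quasilinear elliptic operators and operators that differ from the identity by a contraction. A computation, however, produces some solution of the system, which need not minimize $J$. We ask whether *every* solution of (1.4) approximates $z_*$.

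On the whole of $X$ there are no false solutions. Indeed, the first equation then says that $Da(\nabla v)^Tr$ is solenoidal. Taking this field as $\rho$ gives $r=0$, and then $\operatorname{div}\tau+f=0$. False solutions can therefore arise only from discretization, unlike the critical points of undiscretized functionals discussed in ⁽³⁾.

The closest earlier work is that of Carstensen, Bringmann, Hellwig and Wriggers ⁽⁴⁾, whose lowest-order method is a mesh-weighted variant of (1.2) with isotropic $a$. They prove quasi-optimality of stationary points already close to the solution. They observe uniqueness numerically and give a sufficient condition for it. The convergence results of ⁽⁵⁾ and ⁽⁶⁾ are also local. Global convergence is obtained in ⁽⁷⁾ by linearizing the equation first, which replaces (1.4) by other equations.

The number $1/\sqrt2$ below has a classical source ⁽⁸⁾. An operator with $|A-I|\le q$ turns vectors by at most $\arcsin q$, and two such turns stay below a right angle when $q<1/\sqrt2$. We apply this idea to the oscillating part of the error, in the spirit of the compensated compactness of Murat and Tartar. This makes the threshold independent of $\ell$ and $\Omega$. Section 2 shows that ordinary finite elements attain it.

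**Theorem 1.** *Let conditions (A) and (B) hold.*

*(a) If $q<1/\sqrt2$, there is $n_0$ such that for $n\ge n_0$ every solution $z_n\in X_n$ of (1.4) satisfies*

$$\|z_n-z_*\|_X\le\frac{C}{1-2q^2}\operatorname{dist}(z_*,X_n). \tag{1.5}$$

*Here $C$ depends only on $\Omega$ and $\ell$, while $n_0$ may depend also on $a$, $f$ and the subspaces.*

*(b) If $q=1/\sqrt2$, every sequence of solutions $z_n\in X_n$ of (1.4) that is bounded in $X$ converges weakly to $z_*$.*

**Proof.** Take solutions $z_n=(v_n,\tau_n)$, along any subsequence of indices, and positive numbers $\delta_n\ge\|z_n-z_*\|_X$. Put

$$\varepsilon=\limsup\frac{\operatorname{dist}(z_*,X_n)}{\delta_n},\qquad(w_n,\pi_n)=\frac{z_n-z_*}{\delta_n},\qquad a_n(\xi)=\frac{a(\nabla u+\delta_n\xi)-a(\nabla u)}{\delta_n},$$

$$A_n=Da(\nabla v_n),\qquad r_n=r(z_n)/\delta_n=a_n(\nabla w_n)-\pi_n,\qquad y_n=A_n^Tr_n.$$

Passing to a subsequence, assume that $(w_n,\pi_n)\rightharpoonup(w,\pi)$ in $X$, that $r_n\rightharpoonup\bar r$ and $y_n\rightharpoonup\bar y$ in $L_2$, and that $\delta_n$ has a limit in $[0,\infty]$.

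We may also assume that $a_n(\nabla w)$ converges strongly in $L_2$. It is dominated by $2|\nabla w|$, so pointwise convergence suffices. If $\lim\delta_n$ is finite, this follows from $a\in C^1$. Otherwise $a_n(\xi)$ differs by at most $4|\nabla u|/\delta_n$ from $(a(\delta_n\xi)-a(0))/\delta_n$, and the Arzelà–Ascoli theorem applies to these maps.

By (B), the limits satisfy $(\bar y,\nabla\varphi)=0$ and $(\bar r,\rho)=\ell^2(\operatorname{div}\pi,\operatorname{div}\rho)$ for all $(\varphi,\rho)\in X$. Take first $\rho=\bar y$, and then $\rho=\nabla\psi$ with $\psi\in H_0^1$, $\Delta\psi=\operatorname{div}\pi$. This gives

$$(\bar r,\bar y)=0,\qquad\ell^2\|\operatorname{div}\pi\|\le C_\Omega\|\bar r\|. \tag{1.6}$$

Omitting the index $n$, write

$$e=\nabla(w_n-w),\quad j=\pi_n-\pi,\quad s=r_n-\bar r,\quad t=y_n-\bar y,\quad p=a_n(\nabla w_n)-a_n(\nabla w).$$

The sequences $e,j,\operatorname{div}j,s,t$ tend weakly to zero, and $p-s-j=\bar r+\pi-a_n(\nabla w)$ converges strongly.

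Let $\approx$ denote equality up to $O(\varepsilon)+o(1)$, with an absolute constant. The pair $(w_n-w,j)$ lies within $\varepsilon+o(1)$ of $X_n$, so (1.4) yields

$$(t,e)\approx0,\qquad(s,j)\approx\ell^2\|\operatorname{div}j\|^2.$$

Moreover $(j,e)=-(\operatorname{div}j,w_n-w)\to0$ by Rellich's theorem. Consequently

$$(s-t,e)\approx(p,e),\qquad\|p\|^2\approx\|s\|^2+\|p-s\|^2+2\ell^2\|\operatorname{div}j\|^2. \tag{1.7}$$

Put $k=1-q^2$. By (A), the function $G=q^2|e|^2-|p-e|^2=2p\cdot e-|p|^2-k|e|^2$ is nonnegative. The first relation in (1.7) gives

$$\|s-t\|^2\approx\|s-t-ke\|^2+k\|p\|^2+k\int_\Omega G.$$

On the other hand, $\|r_n-y_n\|\le q\|r_n\|$ and (1.6) give

$$\|\bar r\|^2+\|\bar y\|^2+\|s-t\|^2\le q^2\|\bar r\|^2+q^2\|s\|^2+o(1).$$

Combining the last three displays, we obtain

$$\begin{aligned}k\|\bar r\|^2&+\|\bar y\|^2+(1-2q^2)\|s\|^2+\|s-t-ke\|^2\\&+k\Big(\|p-s\|^2+2\ell^2\|\operatorname{div}j\|^2+\int_\Omega G\Big)\le O(\varepsilon)+o(1).\end{aligned} \tag{1.8}$$

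(a) Suppose (1.5) fails for infinitely many $n$, and take $\delta_n=\|z_n-z_*\|_X$. Then $\varepsilon\le(1-2q^2)/C$. By (1.3), (1.6) and (1.8),

$$c_0\le\|\bar r\|^2+\|s\|^2+\ell^2\|\operatorname{div}\pi\|^2+\ell^2\|\operatorname{div}j\|^2+o(1)\le\frac{C_1\varepsilon}{1-2q^2}+o(1),$$

where $C_1=C_1(\Omega,\ell)$. This is impossible if $C>C_1/c_0$.

(b) Take $\delta_n=\delta$ constant, so that $\varepsilon=0$. Then (1.8) and (1.6) give $\bar r=\bar y=0$ and $\operatorname{div}\pi=0$. In particular $t=A_n^Ts$. Along a further subsequence, (1.8) gives

$$G\to0,\qquad p-A_n^Tp-e/2\to0\qquad\text{almost everywhere}. \tag{1.9}$$

Fix $x$ at which (1.9) holds, and let $e_0$ be a finite limit point of $e(x)$. Put $\xi=\nabla(u+\delta w)(x)$. The corresponding limits of $A_n(x)$ and $p(x)$ are

$$A=Da(\xi+\delta e_0),\qquad p_0=\int_0^1Da(\xi+\theta\delta e_0)e_0\,d\theta.$$

The integrand is continuous and lies in the ball of radius $q|e_0|$ about $e_0$. Since $G(x)\to0$, its mean lies on the boundary of this ball. The integrand is therefore constant, and $p_0=Ae_0$. Multiplying the second relation in (1.9) by $e_0$, we find

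$$0=p_0\cdot e_0-|p_0|^2-\tfrac12|e_0|^2=-|p_0-\tfrac12e_0|^2-\tfrac14|e_0|^2.$$

Thus $e_0=0$. Hence the measure of $\{\gamma\le|e|\le1/\gamma\}$ tends to zero for every $\gamma>0$. Being bounded in $L_2$, $e$ tends to zero in measure. Since $|p|\le2|e|$, we get $p\rightharpoonup0$, and so $\pi=a_n(\nabla w)$, where $a_n$ is now independent of $n$. Therefore $J$ vanishes at the weak limit $z_*+\delta(w,\pi)$, which must be $z_*$. The theorem is proved.

We turn to uniqueness. From now on $\Omega$ is a simply connected polygon in the plane, and $\mathcal T_h$, $h\to0$, is a sequence of shape-regular quasi-uniform triangulations. The space $X_h=V_h\times\Sigma_h$ is formed from continuous piecewise affine functions vanishing on $\partial\Omega$ and lowest-order Raviart–Thomas fields. On $X_h$,

$$|z|_\infty:=\|\nabla v\|_{L_\infty}+\|\tau\|_{L_\infty}\le Ch^{-1}\|z\|_X.$$

An error of order $h$ in $X$ thus just fails to be uniformly small. We shall gain what is missing by excluding concentrations.

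Call a bounded sequence in $L_2$ *diffuse* if its squares are equi-integrable, and *concentrated* if it tends to zero in measure. The scalar product of a diffuse and a concentrated sequence tends to zero. If $F_h$ is affine on each triangle and $F_h/h$ is diffuse, then $\|F_h\|_{L_\infty}\le Ch^{-1}\max_T\|F_h\|_{L_2(T)}\to0$.

**Lemma 1.** *Let $(v_h,\tau_h)\in X_h$ be bounded in $X$. Along a subsequence there are $\zeta_h=(\varphi_h,\rho_h)\in X_h$ with $\operatorname{div}\rho_h=0$ such that $\nabla\varphi_h$, $\rho_h$ are concentrated and $\nabla(v_h-\varphi_h)$, $\tau_h-\rho_h$ are diffuse.*

**Proof.** The decomposition lemma of Fonseca, Müller and Pedregal (⁽⁹⁾, Lemma 1.2) states that a bounded sequence in $H^1(\Omega)$ has a subsequence which agrees, outside sets of measure tending to zero, with functions $w_h\in H^1(\Omega)$ whose gradients are diffuse. The gradients of the remainders are then concentrated.

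For a sequence in $H_0^1$ with weak limit $w$, we have $w_h\to w$ in $L_2$. Replace $w_h$ by $w+\chi_h(w_h-w)$, where the cutoffs $\chi_h$ exhaust $\Omega$ so slowly that $\|\nabla\chi_h\|_{L_\infty}\|w_h-w\|\to0$. Both summands then lie in $H_0^1$.

The Scott–Zhang projection ⁽¹⁰⁾ onto continuous piecewise affine functions preserves zero boundary values. On each triangle, the gradient of the projection of $w$ is bounded by a constant times the mean of $|\nabla w|$ over the triangles touching it. The projection therefore preserves both diffuseness and concentration of gradients. Applying it to the two summands decomposes $v_h$.

Next choose a bounded sequence in $H^1(\Omega)^2$ with divergences $\operatorname{div}\tau_h$. Its Raviart–Thomas interpolants have the same divergences and are precompact in $L_2$, hence diffuse. They differ from $\tau_h$ by $\operatorname{curl}\psi_h$, where $\psi_h$ is continuous, piecewise affine and bounded in $H^1$. It remains to decompose $\psi_h$ as above. The lemma is proved.

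**Theorem 2.** *In this finite element setting let (A) hold, let $Da$ be Lipschitz continuous, and let $u\in H^2(\Omega)$, $f\in H^1(\Omega)$. Then for all small $h$ the functional $J$ has exactly one global minimizer on $X_h$. If $q<1/\sqrt2$, then for all small $h$ this is the only solution of (1.4).*

**Proof.** Minimizers exist by (1.3). Let $z_h=(v_h,\tau_h)$ be any global minimizers or, if $q<1/\sqrt2$, any solutions of (1.4). We first show that

$$\|r(z_h)\|_{L_\infty}\to0. \tag{1.10}$$

It suffices to prove this along a subsequence of every subsequence.

Let $I_h$ be the pair of nodal and Raviart–Thomas interpolation operators. Then $\|z_*-I_hz_*\|_X=O(h)$, and $\|z_h-z_*\|_X=O(h)$ by (1.3) or (1.5). The gradient and the flux of $(z_*-I_hz_*)/h$ are diffuse. Indeed, the operators $(I-I_h)/h$ are uniformly bounded from $H^2\times(H^1)^2$ to $H^1\times(L_2)^2$, and for smooth pairs the resulting gradients and fluxes are bounded in $L_\infty$.

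Apply Lemma 1 to $(z_h-I_hz_*)/h$, and put

$$e=\nabla\varphi_h,\qquad p=\frac{a(\nabla v_h)-a(\nabla v_h-he)}h,\qquad s=p-\rho_h,\qquad b=\frac{r(z_h-h\zeta_h)}h.$$

Then $r(z_h)/h=b+s$, where $b$ is diffuse and $s$ is concentrated. We claim that $\|s\|\to0$.

For minimizers, $J(z_h)\le J(z_h-h\zeta_h)$ means $\|b+s\|\le\|b\|$, and the claim follows from $(b,s)\to0$.

For solutions of (1.4), testing with $\zeta_h$ gives $(s,Da(\nabla v_h)e)\to0$ and $(s,\rho_h)\to0$. Hence $\|s\|^2\le\|p\|^2+o(1)$. Since $(\rho_h,e)=0$, we have, with $k=1-q^2$,

$$\|p\|^2+k\|e\|^2\le2(p,e)=2(s,e)\le2q\|s\|\|e\|+o(1)\le\frac{q^2}k\|s\|^2+k\|e\|^2+o(1).$$

As $q^2<k$, the claim follows. In both cases $r(z_h)/h$ is diffuse, which proves (1.10).

Now let $z_h,z_h'$ be two such points, and let $(\varphi,\rho)=z_h-z_h'$. Both $Da(\nabla v_h)\nabla\varphi-\rho$ and $Da(\nabla v_h')\nabla\varphi-\rho$ differ pointwise from $r(z_h)-r(z_h')$ by at most $C|\nabla\varphi|^2$. Testing the two systems with $(\varphi,\rho)$, subtracting, and using (1.3), we get

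$$c_0\|z_h-z_h'\|_X^2\le C\big(\|r(z_h)\|_{L_\infty}+\|r(z_h')\|_{L_\infty}\big)\|\nabla\varphi\|^2.$$

By (1.10), $z_h=z_h'$ for small $h$. The theorem is proved.

The same device produces local minimizers from approximate solutions.

**Lemma 2.** *Let $f=0$ and let $a\in C^\infty$ satisfy (A). Let $z_h^0=(v_h,\tau_h)\in X_h$, with $\operatorname{div}\tau_h=0$ and $|z_h^0|_\infty\le C$. Suppose that $r=r(z_h^0)$ satisfies*

$$(r,Da(\nabla v_h)\nabla\varphi)=0,\qquad(r,D^2a(\nabla v_h)[\nabla\varphi,\nabla\varphi])\ge0,\qquad\varphi\in V_h, \tag{C}$$

$$|(r,\rho)|\le Ch\|\operatorname{div}\rho\|,\qquad\rho\in\Sigma_h. \tag{D}$$

*Then for small $h$ there are strict local minimizers $z_h$ of $J$ on $X_h$ with $|z_h-z_h^0|_\infty\to0$ and $J''(z_h)[\zeta,\zeta]\ge c_0\|\zeta\|_X^2$ for $\zeta\in X_h$.*

**Proof.** All derivatives are taken on $X_h$ and measured in the norm of $X$. For $\zeta=(\varphi,\rho)$,

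$$\tfrac12J''(z)[\zeta,\zeta]=\|Da(\nabla v)\nabla\varphi-\rho\|^2+\ell^2\|\operatorname{div}\rho\|^2+(r(z),D^2a(\nabla v)[\nabla\varphi,\nabla\varphi]).$$

Hence $J''(z_h^0)\ge2c_0$ by (C) and (1.3). Also $\|J''(z)-J''(z_h^0)\|\le C|z-z_h^0|_\infty$ whenever $|z-z_h^0|_\infty\le1$.

Define $z_h^1\in X_h$ by $J''(z_h^0)[z_h^1,\zeta]=-J'(z_h^0)\zeta=2(r,\rho)$. By (D), $\|z_h^1\|_X=O(h)$. Apply Lemma 1 to $z_h^1/h$. Since $\operatorname{div}\rho_h=0$, condition (D) gives $J''(z_h^0)[z_h^1,\zeta_h]=0$. Therefore

$$2c_0\|\zeta_h\|_X^2\le J''(z_h^0)[\zeta_h-z_h^1/h,\zeta_h]\to0,$$

because the right side pairs diffuse with concentrated sequences. The gradient and flux of $z_h^1/h$ are thus diffuse, and $|z_h^1|_\infty\to0$.

Consequently $\|J'(z_h^0+z_h^1)\|\le C|z_h^1|_\infty\|z_h^1\|_X\le\gamma_hh$ for some positive $\gamma_h\to0$. Consider the ball of radius $3\gamma_hh/c_0$ about $z_h^0+z_h^1$. On it $|z-z_h^0|_\infty\to0$ uniformly, so $J''\ge c_0$ there for small $h$. By Taylor's formula, $J$ is larger on the boundary than at the centre. Its minimum over the ball is therefore attained inside. The lemma is proved.

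**2. Examples.** Let $\Omega$ be a parallelogram with a triangulation $\mathcal T_1$. For $h=1/N$ divide $\Omega$ into $N^2$ translates of $h\Omega$, called cells, and triangulate each cell like $\mathcal T_1$. This defines $\mathcal T_h$. We take $f=0$ and $a(0)=0$, so that the exact solution is zero and belongs to every $X_h$.

**Theorem 3.** *For every $q\in(1/\sqrt2,1)$ there are a parallelogram $\Omega$, a triangulation $\mathcal T_1$, and $W\in C^\infty(\mathbb R^2)$ such that $a=\nabla W$ satisfies (A), $a(0)=0$, and the following holds for $f=0$ and every $\ell>0$.*

*Let $U$ be any Lipschitz function vanishing on $\partial\Omega$. For all large $N$, the functional $J$ has on $X_h$ at least $2^{(N-1)^2}$ strict local minimizers $z_h=(v_h,\tau_h)$ such that, uniformly over them,*

$$\|v_h-U\|_{L_\infty}\to0,\qquad|z_h|_\infty\le C,\qquad J(z_h)\ge c>0,\qquad J''(z_h)\ge c_0.$$

*The constants do not depend on $h$. For some $q<1$ the same holds with $W$ depending only on $|\xi|$.*

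**Proof.** We first reduce the theorem to a construction involving finitely many gradients.

In both examples $\mathcal T_h$ refines the triangulation $\mathcal T_h^0$ obtained by cutting all cells along parallel diagonals. Let $\mathcal U_h(L)$ be the set of continuous functions $U_h$ that are piecewise affine on $\mathcal T_h^0$, vanish on $\partial\Omega$, have nodal values in $h\mathbb Z$, and satisfy $|\nabla U_h|\le L$. Their gradients take values in a finite set independent of $h$.

We shall find a symmetric matrix $A_0$, an annulus $0<R_1<|\xi|<R_2$ and positive numbers $m,M$ with the following property.

(E) For each $L$ and all sufficiently small $\delta>0$ there is a smooth gradient map $a$, equal to $A_0\xi$ outside the annulus, with $mI\le Da\le MI$. For each $h$ and $U_h\in\mathcal U_h(L)$ there is a pair $z_h^0=(v_h,\tau_h)$ satisfying the hypotheses of Lemma 2, with $v_h=\delta U_h$ at the nodes of $\mathcal T_h^0$. The values of $\nabla v_h$ lie in a finite subset of the annulus. This subset and the constants are independent of $h$ and $U_h$.

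Condition (A) is understood here after multiplication of $a$ and $\tau_h$ by $2/(M+m)$, which preserves (C) and (D).

Granting (E), choose such maps $a_L$ and numbers $\delta_L$ for $L=1,2,\dots$, with $\delta_L\to0$ so fast that the annuli $R_1\le\delta_L|\xi|\le R_2$ are disjoint. Put $a(\xi)=\delta_L^{-1}a_L(\delta_L\xi)$ on the $L$-th annulus and $a(\xi)=A_0\xi$ elsewhere. This is a smooth gradient map with the same bounds, and Lemma 2 applies to the pairs $z_h^0/\delta_L$.

Given $U$, assign to each interior node of $\mathcal T_h^0$ either $h\lfloor U/h\rfloor$ or $h\lfloor U/h\rfloor+h$. For a fixed large $L$ this gives $2^{(N-1)^2}$ functions in $\mathcal U_h(L)$, all within $O(h)$ of $U$. Lemma 2 holds for every sequence of choices, hence uniformly over them. Different choices give gradients $\nabla v_h/\delta_L$ that differ somewhere by at least a fixed amount, so the resulting minimizers are distinct for small $h$. Their gradients are bounded above and below in modulus. Uniform convergence to $U$ follows, and (1.3) gives $J\ge c$.

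It remains to establish (E).

*First example: any $q>1/\sqrt2$.* The construction rests on the fact, implicit in the discrete Helmholtz decomposition ⁽¹¹⁾, that a nonzero piecewise constant field can be orthogonal both to $\nabla V_h$ and to all solenoidal fields in $\Sigma_h$.

Put $\beta=\pi/8$ and $q_0=1/\sqrt2$. Let $\Omega$ be the rhombus $|x_1|\sin\beta+|x_2|\cos\beta<1$, cut by both diagonals. Index the four triangles of a cell by the signs $\nu=(\nu_1,\nu_2)$ of their quadrants, and set

$$\xi_\nu=(\nu_1\sin\beta,\nu_2\cos\beta),\qquad t_\nu=(\nu_1\cos\beta,-\nu_2\sin\beta),\qquad A_0=\operatorname{diag}(1+q_0,1-q_0).$$

Here $\xi_\nu$ is the outer unit normal to a side of the cell. The vector $t_\nu$ is the unit tangent to that side, directed from the obtuse to the acute vertex. Since $\tan\beta=\sqrt2-1$,

$$r_\nu:=A_0\xi_\nu=\tfrac12(\xi_\nu+t_\nu),\qquad|r_\nu|=q_0.$$

Let $Q_\nu$ be the reflection exchanging the unit vectors $r_\nu/q_0$ and $-\xi_\nu$. The symmetric matrix $A_\nu=I+q_0Q_\nu$ satisfies

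$$|A_\nu-I|=q_0,\qquad A_\nu r_\nu=r_\nu-\tfrac12\xi_\nu=\tfrac12t_\nu. \tag{2.1}$$

Fix $\eta>0$ with $q_0+2\eta<q$. Call the list $g=(g_\nu)$ of values of $\nabla U_h$ on a cell its *type*. To the finitely many possible types assign distinct numbers $\alpha_g\in[1,1+\eta]$. The points $\alpha_g\xi_\nu$ are distinct. Surround them by disjoint discs of a common radius $R$, contained in the annulus $1/2<|\xi|<2$.

For every $\gamma>0$ there is a smooth cutoff $0\le\chi\le1$, supported in $|y|<R$ and equal to 1 near zero, with $|y||\nabla\chi|+|y|^2|D^2\chi|\le\gamma$. One takes a slowly varying function of $\log|y|$. Put $W(\xi)=\frac12A_0\xi\cdot\xi$ outside the discs. In the disc about $\alpha_g\xi_\nu$ put

$$W(\xi)=\tfrac12A_0\xi\cdot\xi+\chi(y)\big[\tfrac12(B-A_0)y\cdot y-\delta Bg_\nu\cdot y\big],\qquad y=\xi-\alpha_g\xi_\nu,\quad B=A_\nu/\alpha_g.$$

For $\delta=0$ we have $D^2W=(1-\chi)A_0+\chi B+O(\gamma)$, and $|B-I|\le q_0+2\eta$. Choosing first $\gamma$ and then $\delta$ small, we obtain (A) for $a=\nabla W$, so that $m=1-q$ and $M=1+q$. For small $\delta$ the map $a$ is affine near $\alpha_g\xi_\nu+\delta g_\nu$, and

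$$a(\alpha_g\xi_\nu+\delta g_\nu)=\alpha_gr_\nu,\qquad Da(\alpha_g\xi_\nu+\delta g_\nu)=A_\nu/\alpha_g. \tag{2.2}$$

For a cell $K$, let $b_K\in V_h$ be the function supported in $K$ with gradients $\xi_\nu$. Take

$$v_h=\delta U_h+\sum_K\alpha_{g(K)}b_K,\qquad\tau_h=0.$$

By (2.1) and (2.2), on the triangles of $K$ we have $r=\alpha_{g(K)}r_\nu$ and $Da(\nabla v_h)r=t_\nu/2$. The latter field does not depend on the type.

Each triangle has height $h$ over the side of its cell. The integral of $t_\nu\cdot\nabla\varphi$ over it is therefore $h/2$ times the difference of the values of $\varphi$ at the acute and obtuse ends of that side. Every interior vertex of the lattice of cells is acute for two cells and obtuse for two, and $\varphi$ vanishes on $\partial\Omega$. The integrals thus sum to zero. Since $D^2a(\nabla v_h)=0$, condition (C) holds.

In coordinates centred in $K$, the field $r$ is the gradient of a function $w=c_1|x_1|+c_2|x_2|+c_3$. By symmetry, $c_3$ can be chosen so that $w$ has mean zero on all four sides, and then $|w|\le Ch$. The normal component of $\rho\in\Sigma_h$ is constant on each side. Hence $\int_Kr\cdot\rho=-\int_Kw\operatorname{div}\rho$, which gives (D) and proves (E).

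*Second example: an isotropic law.* We now seek $a(\xi)=s(|\xi|)\xi/|\xi|$. This is the form of the model problem of ⁽⁴⁾ and of the elastic-plastic torsion problem mentioned in ⁽¹⁾.

Take a triangle with an obtuse angle between sides 1 and 2. Its inner unit normals satisfy $n_1\cdot n_2>0>n_1\cdot n_3$. Choose an interior point whose distances from the sides satisfy $d_1<d_2<d_3$, and join it to the vertices. Let $\omega_i$ be the relative areas of the three pieces. This divided triangle and its image under reflection in the midpoint of a side form $\Omega$ and $\mathcal T_1$.

Every triangle $K$ of $\mathcal T_h^0$ supports a function $b_K\in V_h$ with gradient $\xi_i=n_i/d_i$ on its $i$-th piece. On the reflected triangles this function is negative. We have $\sum\omega_i\xi_i=0$. This is, up to a factor, the only linear relation among the $n_i$, and its coefficients are positive. Hence

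$$\text{the three vectors }(n_i,1/d_i)\in\mathbb R^3\text{ are linearly independent.} \tag{2.3}$$

Take $s_3^0=1$, $s_2^0=2$ and $s_1^0>2$, and put

$$\bar a=\sum\omega_is_i^0n_i,\qquad r_i^0=s_i^0n_i-\bar a.$$

Fix $s_1^0$ so large that the numbers $r_i^0\cdot n_i$ have the signs $+,-,+$. There are then $\lambda_i^0>0$ with $\sum\omega_i\lambda_i^0(r_i^0\cdot n_i)/d_i=0$. Set

$$y_i^0=\big[\lambda_i^0\,n_i\otimes n_i+s_i^0d_i(I-n_i\otimes n_i)\big]r_i^0,\qquad\bar y=\sum\omega_iy_i^0.$$

By construction $\sum\omega_iy_i^0\cdot\xi_i=0$.

The type of $K$ is now the value $g$ of $\nabla U_h$ on $K$. Assign to the types distinct numbers $\alpha_g\in[1,1+\eta]$. Here $\eta$ is small and independent of $L$, and $\delta$ is taken small afterwards. For a fixed type write

$$\alpha_g\xi_i+\delta g=t_i\tilde n_i,\qquad|\tilde n_i|=1,\qquad t_i=\alpha_g/d_i+O(\delta),\qquad\tilde n_i=n_i+O(\delta).$$

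We make three successive choices.

First, choose $s_i=s_i^0+(\alpha_g-1)/d_i+O(\delta)$ so that $\sum\omega_is_i\tilde n_i=\bar a$. This is possible because the leading terms solve the equation for $\delta=0$ and the $n_i$ span the plane.

Second, with $\perp$ denoting rotation through a right angle, choose $c_g=O(\delta)$ so that $r_i=s_i\tilde n_i-\bar a-c_g\xi_i^\perp$ satisfies

$$\sum\omega_ir_i=0,\qquad\sum\omega_ir_i\cdot\xi_i^\perp=0. \tag{2.4}$$

The first equation holds automatically and the second determines $c_g$.

Third, choose $\lambda_i$ so that the vectors $y_i=[\lambda_i\tilde n_i\otimes\tilde n_i+(s_i/t_i)(I-\tilde n_i\otimes\tilde n_i)]r_i$ satisfy

$$\sum\omega_iy_i=\bar y,\qquad\sum\omega_iy_i\cdot\xi_i=0. \tag{2.5}$$

For $\alpha_g=1$ and $\delta=0$ this linear system has the solution $\lambda_i^0$, and its columns $\omega_i(r_i^0\cdot n_i)(n_i,1/d_i)$ are independent by (2.3). For small $\eta$ and $\delta$ it therefore has a solution close to $\lambda_i^0$. Also, $r_i\cdot\tilde n_i$ stays away from zero.

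For all types we now prescribe

$$s(t_i)=s_i,\qquad s'(t_i)=\lambda_i,\qquad s''(t_i)=\Lambda\operatorname{sign}(r_i\cdot\tilde n_i), \tag{2.6}$$

with $\Lambda$ to be chosen. For small $\delta$ all the nodes $t_i$ are distinct and form three clusters near the points $1/d_i$. The slopes of chords within a cluster tend to 1 as $\delta\to0$. Between clusters they are close to fixed positive numbers, because the $s_i^0$ and the $1/d_i$ are ordered alike.

Fix $R_1>0$ less than half, and $R_2$ more than twice, all the numbers $t_i$ and $s_i$. Require $s(t)=t$ outside $(R_1,R_2)$. All chord slopes and all prescribed first derivatives then lie in an interval $[2m,M/2]$ with $m>0$. The numbers $R_1,R_2,m,M$ can be taken independent of $L$ and $\delta$.

For any $\Lambda$ we can therefore choose a smooth function $s'$ with values in $(m,M)$, with the prescribed value and derivative at each node and the required mean between consecutive nodes. This realizes (2.6). The eigenvalues $s'(t)$ and $s(t)/t$ of $Da$ lie in $[m,M]$, and $A_0=I$.

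Take

$$v_h=\delta U_h+\sum_K\alpha_{g(K)}b_K,\qquad\tau_h=\bar a+\sum_Kc_{g(K)}(\nabla b_K)^\perp.$$

Then $\tau_h\in\Sigma_h$ is solenoidal. On the pieces of $K$ we have $r=r_i$ and $Da(\nabla v_h)r=y_i$.

The solenoidal Raviart–Thomas fields on the divided triangle $K$ are spanned by the constants and $(\nabla b_K)^\perp$. By (2.4), $r$ is orthogonal to them in $L_2(K)$. By finite dimensionality and scaling, the distance in $L_2(K)$ from any $\rho\in\Sigma_h$ to this span is at most $Ch\|\operatorname{div}\rho\|_{L_2(K)}$. This gives (D).

Every $\varphi\in V_h$ is the sum of a function $\varphi^0\in V_h$, piecewise affine on $\mathcal T_h^0$, and a combination of the $b_K$. By (2.5),

$$(Da(\nabla v_h)r,\nabla\varphi)=\bar y\cdot\int_\Omega\nabla\varphi^0=0.$$

Finally, the gradients of $\varphi$ on the pieces of $K$ have the form $e_i=e+\kappa\xi_i$ with $e\in\mathbb R^2$ and $\kappa\in\mathbb R$. By (2.3), $\sum\omega_i(\tilde n_i\cdot e_i)^2\ge c\sum\omega_i|e_i|^2$ for small $\delta$. By (2.6),

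$$r_i\cdot D^2a(t_i\tilde n_i)[e_i,e_i]\ge\Lambda|r_i\cdot\tilde n_i|(\tilde n_i\cdot e_i)^2-C|e_i|^2,$$

where $C$ does not depend on $\Lambda$. A large $\Lambda$ gives the inequality in (C), and (E) follows. The gluing at the beginning of the proof preserves isotropy. The theorem is proved.

Theorems 1 and 3 together answer our question. Bounded sequences of solutions of (1.4) converge weakly to the exact solution, for all potential problems (1.1) with ellipticity bounds $m,M$ and all subspaces satisfying (B), if and only if

$$M/m\le3+2\sqrt2.$$

The false minimizers have uniformly positive second derivative, so a test of the Hessian does not reveal them. By (1.3), the value of $J$ does. The examples use specially constructed laws and lowest-order elements. We have not determined the exact threshold within the class of isotropic laws, and the proofs give no explicit bound for $n_0$.
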